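# On the number of labels needed to estimate the adaptability of linear hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for domain adaptation depend on the error λ of the ideal joint hypothesis. We ask for which losses λ can be estimated from far fewer labels than are needed to find that hypothesis. We consider linear hypotheses of bounded norm in $\mathbb R^d$, subexponential marginals, arbitrary labeling functions, and convex, Lipschitz, classification-calibrated margin losses. In this setting learning requires order $d$ labels in the worst case, while estimation obeys a dichotomy. If the odd part of the loss is linear, as for the logistic loss, any fixed accuracy is reached with $O(\sqrt d)$ labels and $O(d)$ unlabeled points, and the order $\sqrt d$ is optimal. For every other such loss, including the hinge loss, $O(d^{1-c})$ labels suffice, but $c>0$ must tend to zero with the error, even for known Gaussian marginals. For the logistic loss, with a known isotropic sub-Gaussian pooled marginal and a bounded unconstrained minimizer, we also determine the minimax error from $m$ labels. It is of order $\min\{1,\sqrt d/m+1/\sqrt m\}$.

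**Keywords** Domain adaptation · Learning theory · Estimating learnability · Minimax rates

## 1 Introduction

In domain adaptation (DA), labeled data from one or several *source* domains are used to build a predictor for a *target* domain. The classical guarantees bound the target risk by the source risk, a divergence between the marginals, and a term λ, the smallest error that one hypothesis can achieve jointly on the sources and the target (Ben-David et al. 2010a; see also Mansour et al. 2009). A small divergence alone does not ensure success (Ben-David et al. 2010b), so one would like to know λ before investing in adaptation. This is difficult because λ depends on target labels, which are scarce.

Redko et al. (2019) took up the estimation of λ in the multi-source setting. They changed the error function to a Wasserstein distance between normalized labeling functions, which turns λ into the value of a barycenter problem. The resulting quantity differs from the one in the classical bounds, and its convergence rates deteriorate quickly with the dimension. Their approach raises a basic question. *For which losses can λ be estimated with far fewer labels than it takes to learn the ideal joint hypothesis?*

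For linear hypotheses in $\mathbb R^d$, the answer is known for the squared loss. When the covariance is known, the optimal risk can be estimated with error of order $\sqrt d/m+1/\sqrt m$ from $m$ labels (Dicker 2014; Verzelen and Gassiat 2018). Kong and Valiant (2018) proved this without a model for the labels. They also estimated the best classification error from $O(\sqrt d)$ labels when the features are isotropic Gaussian and the labels follow a logistic model. They left open the extension to other losses and to less restrictive classification settings. Chen et al. (2024) developed moment methods for generalized linear models, mainly with Gaussian designs. Lee et al. (2023) reached $\sqrt d$ beyond Gaussian features for the optimal value of a linear contextual bandit, which is an explicit expectation involving a regression vector.

With a general loss and marginal, λ is defined only implicitly, through a $d$-dimensional optimization problem. Its smoothness is not enough, since general results on smooth functionals need more observations than dimensions (Koltchinskii and Zhilova 2021).

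In this paper we answer the question for all convex, Lipschitz, classification-calibrated margin losses ℓ, with linear hypotheses of bounded norm and subexponential marginals. We assume no model for the labels and no independence between features. The contributions are the following.

1. If $\ell(-u)-\ell(u)$ is linear in $u$, any fixed accuracy is reached with $O(\sqrt d)$ labels and $O(d)$ unlabeled points. The order $\sqrt d$ is optimal, and learning needs order $d$ labels in the worst case.
2. For every other loss in this family, accuracy ε is reached with $O(d^{1-c})$ labels for some $c=c(\varepsilon)>0$. No exponent below one works for all ε.
3. For the logistic loss, the minimax error is of order $\min\{1,\sqrt d/m+1/\sqrt m\}$, as for least squares. Here the pooled marginal is known, isotropic and sub-Gaussian, and the unconstrained minimizer is bounded.

These bounds do not depend on the number of sources. When all domains coincide, they concern the optimal risk of a single task and so address the question of Kong and Valiant. They are statistical results: the constants are large, and we do not claim that the estimators are practical.

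Section 2 gives the setting and some classical tools. Section 3 expresses λ as a function of a mean vector and proves the inequality on which our $\sqrt d$ bounds rest. Section 4 contains the upper bounds and Sect. 5 the lower bounds. Section 6 concludes.

## 2 Preliminary knowledge

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.1 Domain adaptation

A domain $D$ consists of a distribution $\mu_D$ on $\mathbb R^d$ and a measurable labeling function $f_D:\mathbb R^d\to[0,1]$. A point $x\sim\mu_D$ receives the label $y=1$ with probability $f_D(x)$, and $y=-1$ otherwise. The law of $(x,y)$ is denoted by $P_D$.

**Definition 1** A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, 1-Lipschitz, and differentiable at 0 with $a:=-\ell'(0)>0$. We write
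$$\ell(yu)=\varphi(u)-y\psi(u),\qquad \varphi(u)=\frac{\ell(u)+\ell(-u)}2,\quad \psi(u)=\frac{\ell(-u)-\ell(u)}2 .$$
The loss is *linear-odd* if $\psi(u)=au$ for all $u$.

For a convex loss, the condition at 0 is equivalent to classification calibration (Bartlett et al. 2006). Linear-odd losses were studied by Patrini et al. (2016). The logistic loss $\log(1+e^{-u})$ is linear-odd, and the hinge loss $\max\{0,1-u\}$ is not.

Let $S_1,\dots,S_N$ be sources with weights $\alpha_j\ge0$ summing to one, let $T$ be the target, and fix $B\ge1$. With $\epsilon^D_\ell(w)=\mathbb E_{P_D}\ell(y\langle w,x\rangle)$, the ideal joint error is
$$\lambda_{\boldsymbol\alpha}=\min_{|w|\le B}\Big\{\sum_{j=1}^N\alpha_j\epsilon_\ell^{S_j}(w)+\epsilon_\ell^T(w)\Big\}=2\min_{|w|\le B}\mathbb E_P\,\ell(y\langle w,x\rangle).$$
Here $P=\frac12(\sum_j\alpha_jP_{S_j}+P_T)$ is the *pooled* distribution, and we denote its marginal by μ. Since $\mathbf 1\{u\le0\}\le\ell(u)/\ell(0)$, the number $\lambda_{\boldsymbol\alpha}/\ell(0)$ bounds the ideal joint 0–1 error from above.

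In upper bounds, "$m$ labels" means $m$ independent draws from $P$. This counts source and target labels together. Our lower bounds hold even if the estimator knows the sources and all marginals and receives $m$ labeled target examples.

**Definition 2** Let $M_p=\sup_{|v|=1}\|\langle v,x\rangle\|_p$ for $x\sim\mu$, and let $L\ge1$. We call μ *$L$-subexponential* if $M_p\le Lp$ for all $p\ge2$. We call it *$L$-sub-Gaussian* if $M_p\le L\sqrt p$ for all $p\ge2$.

The pooled marginal inherits either property from the domains. Log-concave distributions with $M_2\le1$ are subexponential with an absolute constant $L$. No centering is required, so one feature may serve as an intercept.

### 2.2 Polynomial approximation and unbiased estimation

We follow the strategy of Lepski et al. (1999) and Cai and Low (2011): approximate the functional by a polynomial, then estimate the polynomial without bias. We use three classical facts.

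**(P1)** If $g$ is continuous with at most linear growth and $c>0$, then $\inf_q\sup_u|g(u)-q(u)|e^{-c|u|}=0$, where $q$ ranges over polynomials (see Lubinsky 2007).

**(P2)** If $g$ is analytic and bounded by 1 on the strip $|\mathrm{Im}\,z|\le1$, and $A\ge1$, some polynomial of degree at most $n$ is within $2Ae^{-n/(2A)}$ of $g$ on $[-A,A]$. This is Trefethen (2013, Theorem 8.2) with ellipse parameter $1+1/A$.

**(P3)** If $q$ has degree at most $n$ and $|q|\le1$ on $[-A,A]$, then $|q'|\le n^2/A$ on this interval, and $|q(u)|\le(2|u|/A)^n$ outside it (see Rivlin 1990).

We also use the variance bound of Hoeffding (1948). Let $z_1,\dots,z_m$ be i.i.d., and let $U$ be the average of a square-integrable kernel $h$ over all ordered $n$-tuples of distinct observations. Then
$$\operatorname{Var}U\le C_n\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}m^{-|S|}\,\big\|\mathbb E[h(z_1,\dots,z_n)\mid z_i,\,i\in S]\big\|_2^2. \tag{1}$$
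For polynomials of a mean we need this bound with explicit constants.

**Lemma 1** *Let $p:\mathbb R^d\to\mathbb R$ be a polynomial of degree $J\le m$. There is a statistic $\hat p(\xi_1,\dots,\xi_m)$ with the following property. If the $\xi_i$ are i.i.d. with mean $b$ and covariance at most $s^2I$, then $\mathbb E\hat p=p(b)$ and*
$$\operatorname{Var}\hat p\le\sum_{j=1}^J\Big(\frac{js^2}{m}\Big)^j|p_j|^2,$$
*where the symmetric tensors $p_j$ are defined by $p(b+\delta)=\sum_j\langle p_j,\delta^{\otimes j}\rangle$.*

*Proof* Put
$$\hat p=\sum_{j=0}^J\binom mj^{-1}\sum_{i_1<\dots<i_j}\big\langle p_j,(\xi_{i_1}-b)\otimes\dots\otimes(\xi_{i_j}-b)\big\rangle.$$
This function is symmetric, affine in each argument, and equal to $p(\xi)$ when all arguments equal ξ. By polarization there is only one such function, so $\hat p$ does not depend on $b$. The inner products with $j\ge1$ are centered and mutually orthogonal, with second moments at most $s^{2j}|p_j|^2$. It remains to use $\binom mj\ge(m/j)^j$. □

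## 3 Ideal joint hypothesis with a linear-odd loss

For a linear-odd loss, the labels enter the risk through a single vector, as observed by Patrini et al. (2016). Indeed,
$$\lambda_{\boldsymbol\alpha}=2\min_{|w|\le B}\{F(w)-\langle b,w\rangle\},\qquad F(w)=\mathbb E_\mu\varphi(\langle w,x\rangle),\quad b=\mathbb E_P[a\,yx]. \tag{2}$$
Each label provides a copy of $\xi=ayx$, which has mean $b$ and covariance at most $M_2^2I$.

With $m$ of order $\sqrt d$, the sample mean of ξ is typically at distance $d^{1/4}$ from $b$, so it cannot be substituted into (2). Lemma 1 can still succeed if the value in (2) is close to a polynomial in $b$ with $|p_j|\lesssim d^{j/4}$. We will obtain such a polynomial by running an optimization algorithm with $b$ as a formal variable. The following norm keeps track of its coefficients through the iterations.

For a matrix $U$, let $\|U\|_{S_4}=|UU^\top|^{1/2}$ be its Schatten 4-norm.

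**Definition 3** Fix $b\in\mathbb R^d$ and $r>0$. For a polynomial map $W:\mathbb R^d\to\mathbb R^d$, write $W(b+\delta)=\sum_jW_j\delta^{\otimes j}$, where $W_j$ is a $d\times d^j$ matrix, symmetric in its $j$ input indices. For such a map and for a scalar polynomial $p$, set
$$[W]_r=\sum_{j\ge0}r^j\|W_j\|_{S_4},\qquad [p]_r=\sum_{j\ge0}r^j|p_j|.$$

The identity map has $[\mathrm{id}]_r=|b|+rd^{1/4}$. A constant matrix $A$ satisfies $[AW]_r\le\|A\|_{\rm op}[W]_r$. The next lemma shows that the other operations we need introduce no further dependence on $d$.

**Lemma 2** *Let $x\sim\mu$, let $g\in L^4(\mu)$, and let $W^1,\dots,W^n$ be polynomial maps with $n\ge1$. Then*
$$\Big[\mathbb E\,g(x)\,x\prod_{i=1}^n\langle W^i,x\rangle\Big]_r\le M_2\,\|g\|_4\,M_{4n}^n\prod_{i=1}^n[W^i]_r, \tag{3}$$
$$\Big[\mathbb E\,g(x)\prod_{i=1}^n\langle W^i,x\rangle\Big]_r\le\|g\|_4\,M_{4n}^n\prod_{i=1}^n[W^i]_r. \tag{4}$$
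*Moreover, $[\langle W,W'\rangle]_r\le[W]_r[W']_r$ for any two polynomial maps.*

*Proof* Let $x'$ be an independent copy of $x$. For a $d\times d$ matrix $A$ with rows $A_l$, and for $p\ge2$,
$$\|x^\top Ax'\|_p\le M_p\big\||Ax'|\big\|_p\le M_p\Big(\sum_l\|\langle A_l,x'\rangle\|_p^2\Big)^{1/2}\le M_p^2|A|. \tag{5}$$
The first step conditions on $x'$, and the second is the triangle inequality in $L^{p/2}$.

By multilinearity we may assume that each $W^i$ is homogeneous in δ, with coefficient $U_i$. The coefficient of the map in (3) is then the symmetrization of
$$U=\mathbb E\big[g(x)\,x\,(U_1^\top x\otimes\dots\otimes U_n^\top x)^\top\big].$$
Symmetrization multiplies $U$ on the right by an orthogonal projection, so it does not increase the norm. Put $K_i=x^\top U_iU_i^\top x'$. For every matrix $A$ with $|A|=1$,
$$\begin{aligned}\langle A,UU^\top\rangle&=\mathbb E\Big[(x^\top Ax')\,g(x)g(x')\prod_iK_i\Big]\\&\le\|x^\top Ax'\|_2\,\|g\|_4^2\prod_i\|K_i\|_{4n}\\&\le M_2^2\,\|g\|_4^2\,M_{4n}^{2n}\prod_i\|U_i\|_{S_4}^2.\end{aligned}$$
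The two inequalities are Hölder's inequality and (5). Taking the supremum over $A$ and a square root gives (3).

In (4), the squared norm of the coefficient before symmetrization is $\mathbb E[g(x)g(x')\prod_iK_i]$, and the same estimate applies. The last claim follows from $|U_1^\top U_2|^2=\langle U_1U_1^\top,U_2U_2^\top\rangle$ and the Cauchy–Schwarz inequality. □

## 4 Analysis of $\lambda_{\boldsymbol\alpha}$

### 4.1 Estimation to a fixed accuracy

**Theorem 1** *Let ℓ be admissible and let $\varepsilon>0$. There are $C,c>0$, depending only on $\ell,L,B,\varepsilon$, such that the following holds. Over all problems with an unknown $L$-subexponential pooled marginal and arbitrary labeling functions, an estimator achieves $\mathbb E|\hat\lambda-\lambda_{\boldsymbol\alpha}|\le\varepsilon$ from*

*(a) at most $C\sqrt d$ labels and $Cd$ unlabeled draws from μ, if ℓ is linear-odd;*

*(b) at most $Cd^{1-c}$ labels and no other data, for every admissible ℓ.*

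*Proof* It suffices to obtain an error bounded by an absolute multiple of ε. Constants $C$ in this proof depend only on $\ell,L,B,\varepsilon$.

*Step 1: smoothing and unlabeled data.* Convolve ℓ with a smooth even density supported on $[-\varepsilon,\varepsilon]$. This changes ℓ by at most ε and makes $\ell''$ bounded. It preserves convexity, the Lipschitz bound and, when it holds, the identity $\psi(u)=au$. We work with the smoothed loss from now on. In case (b), put $z=yx$ and $G(w)=\mathbb E\ell(\langle w,z\rangle)$.

In case (a), consider the functions $F_{\mu'}(w)=\mathbb E_{\mu'}\varphi(\langle w,x\rangle)$ for $L$-subexponential $\mu'$. They are $2L$-Lipschitz and agree at 0. Hence finitely many of them form an ε-net for the supremum norm on $\{|w|\le B\}$. Choose the member $F_{\mu'}$ closest to the empirical version $\hat F$ of $F$ computed from $n$ unlabeled points. Then
$$\|F_{\mu'}-F\|_\infty\le2\|\hat F-F\|_\infty+\varepsilon,\qquad \mathbb E\|\hat F-F\|_\infty\le4BM_2\sqrt{d/n},$$
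where the second bound follows from symmetrization and the contraction inequality. With $n=Cd$, we may therefore condition on the unlabeled points and work with $G(w)=F_{\mu'}(w)-\langle b,w\rangle$. Expectations over $x$ in case (a) now refer to the known distribution $\mu'$. The observations ξ still have mean $b$ and covariance at most $4L^2I$.

*Step 2: removing the constraint.* In both cases $G$ is convex and $4L$-Lipschitz, and $\|\nabla^2G\|_{\rm op}\le C$. Let $v_\tau=\inf_w\{G(w)+\tau|w|^2/2\}$. Lagrange duality gives
$$\min_{|w|\le B}G(w)=\max_{\tau\ge0}\{v_\tau-\tau B^2/2\},$$
and the maximum is attained at some $\tau\le4L/B$. Since $v_\tau$ is nondecreasing, rounding τ up to a positive multiple of $\varepsilon/B^2$ loses at most $\varepsilon/2$. This leaves at most $C$ values of τ. It is enough to estimate each $v_\tau$ with expected error $\varepsilon'=\varepsilon/C$.

*Step 3: a polynomial iteration.* Fix one of these values of τ. The corresponding minimizer $w_\tau$ has norm at most $4L/\tau$. Put $R=8L/\tau+1$.

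For $|w|\le R$, the variables $\langle w,x\rangle$ and $\langle w,z\rangle$ have a uniformly bounded exponential moment. By (P1), for any $\zeta>0$ we can approximate the loss and its derivative within ζ in $L^2$, uniformly over these variables, by polynomials that do not depend on $d$ or on the distribution. Let $Q,q$ approximate $\varphi,\varphi'$ in case (a), and $\ell,\ell'$ in case (b). Define
$$\begin{array}{lll}\text{(a)}&\tilde G(w)=\mathbb EQ(\langle w,x\rangle)-\langle b,w\rangle,&\Gamma(w)=\mathbb E[x\,q(\langle w,x\rangle)]-b,\\[2pt] \text{(b)}&\tilde G(w)=\mathbb EQ(\langle w,z\rangle),&\Gamma(w)=\mathbb E[z\,q(\langle w,z\rangle)].\end{array}$$
On the ball of radius $R$ we have $|\tilde G-G|\le\zeta$ and $|\Gamma-\nabla G|\le2L\zeta$.

With $\eta=1/(C+\tau)$, start from $W^{(0)}=0$ and iterate
$$W^{(t+1)}=(1-\eta\tau)W^{(t)}-\eta\,\Gamma(W^{(t)}). \tag{6}$$
An exact gradient step contracts distances by the factor $1-\eta\tau$. If $2L\zeta\le\tau$, induction shows that the iterates stay in the ball of radius $R$ and satisfy
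$$|W^{(t)}-w_\tau|\le(1-\eta\tau)^t\,4L/\tau+2L\zeta/\tau .$$
We can thus fix ζ and $t$, depending only on $\ell,L,B,\varepsilon$, so that
$$\tilde v=\tilde G(W^{(t)})+\tau|W^{(t)}|^2/2$$
is within $\varepsilon'/2$ of $v_\tau$. It remains to estimate $\tilde v$.

*Step 4: case (a).* Here $\tilde v=p(b)$ for a known polynomial $p$ of degree at most $C$. Take $r=d^{-1/4}$, so that $[\mathrm{id}]_r\le2L+1$. Applying Lemma 2 to each monomial in (6) and in $\tilde G$ gives $[p]_r\le C$. Hence $|p_j|^2\le Cd^{j/2}$, and Lemma 1 gives
$$\operatorname{Var}\hat p\le C\sum_{1\le j\le C}(C\sqrt d/m)^j.$$
This is at most $(\varepsilon'/2)^2$ when $m$ is a large enough multiple of $\sqrt d$.

*Step 5: case (b).* Attach an independent copy $z_u$ of $z$ to each vertex $u$ of a finite tree $\mathcal T$, and put
$$h_{\mathcal T}=\prod_{\{u,u'\}\text{ edge of }\mathcal T}\langle z_u,z_{u'}\rangle .$$
By induction on (6), each iterate is a linear combination of vectors $\mathbb E[z_oh_{\mathcal T}]$, where $\mathcal T$ has root $o$. Indeed, a monomial of Γ joins several rooted trees to a new root. An inner product of two such vectors joins their roots by an edge. It follows that $\tilde v$ is a linear combination of numbers $\mathbb Eh_{\mathcal T}$, and neither the trees nor the coefficients depend on $d$ or $P$.

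We estimate each $\mathbb Eh_{\mathcal T}$ by its U-statistic. To apply (1), fix a nonempty vertex set $S$ and root the tree at a vertex $o\in S$. Define, from the leaves upward,
$$Y_u=z_u\prod_{u'}\langle z_u,Y_{u'}\rangle\ \ \text{if }u\in S,\qquad Y_u=\mathbb E_{z_u}\Big[z_u\prod_{u'}\langle z_u,Y_{u'}\rangle\Big]\ \ \text{if }u\notin S,$$
where $u'$ runs over the children of $u$. Let $s_u$ be the number of vertices of $S$ in the subtree of $u$. We claim that $\||Y_u|\|_p\le C_p\,d^{s_u/2}$ for all $p\ge2$.

If $u\notin S$, testing against a unit vector and using Hölder's inequality gives $|Y_u|\le C\prod_{u'}|Y_{u'}|$. If $u\in S$, we use Hölder's inequality together with
$$\big\||z_u|\big\|_p\le M_p\sqrt d,\qquad \|\langle z_u,Y_{u'}\rangle\|_p\le M_p\big\||Y_{u'}|\big\|_p .$$
The second bound holds because $z_u$ and $Y_{u'}$ are independent. The claim follows by induction.

The conditional expectation in (1) equals $\prod_{u'}\langle z_o,Y_{u'}\rangle$, with $u'$ running over the children of $o$. Its $L^2$ norm is therefore at most $Cd^{(|S|-1)/2}$. If all the trees have at most $n_0$ vertices, each variance is at most $C\sum_{j=1}^{n_0}d^{j-1}/m^j$. This is as small as we wish when $m$ is a large enough multiple of $d^{1-1/n_0}$. □

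The trees in Step 5 generalize the paths used by Kong and Valiant (2018) for least squares with unknown covariance. Similar expansions appear in the analysis of message passing (Bayati et al. 2015). They also explain the difference between the two cases. With a linear-odd loss, labels are needed only at the leaves, and all other vertices can be integrated out.

### 4.2 The optimal rate for the logistic loss

Theorem 1 does not say how fast the error decreases with $m$. We now show that the logistic loss admits the least-squares rate.

**Theorem 2** *Let ℓ be the logistic loss. Assume that μ is known and $L$-sub-Gaussian, with $\mathbb Exx^\top=I$. Assume that the joint error has a minimizer over $\mathbb R^d$ of norm at most $B$. Then there is an estimator based on $m$ labels such that*
$$\mathbb E(\hat\lambda-\lambda_{\boldsymbol\alpha})^2\le C\min\Big\{1,\ \frac d{m^2}+\frac1m\Big\},$$
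*where $C$ depends only on $L$ and $B$.*

*Proof* In this proof, constants depend only on $L$ and $B$. Put $\varepsilon=\sqrt d/m+1/\sqrt m$. Since $0\le\lambda_{\boldsymbol\alpha}\le2\log2$, we may assume that ε is below a small constant. Here $\varphi(u)=\log(2\cosh(u/2))$, $a=1/2$ and $|b|\le1/2$. Set $R=2B+2$.

*Step 1: curvature.* Let $|w|\le R$, $|v|=1$ and $t=2M_4^2R$. The Cauchy–Schwarz and Chebyshev inequalities give
$$v^\top\nabla^2F(w)v\ge\varphi''(t)\Big(1-\mathbb E\big[\langle v,x\rangle^2\mathbf 1\{|\langle w,x\rangle|>t\}\big]\Big)\ge\varphi''(t)/2=:\kappa .$$
Thus $\kappa I\preceq\nabla^2F\preceq I/4$ on the ball of radius $R$. The Hessian is also $M_3^3$-Lipschitz in operator norm, because $|\varphi'''|\le1$.

Let $\mathcal B=\{b':|b'-b|\le\kappa/4\}$. By strong convexity, for $b'\in\mathcal B$ the function $F-\langle b',\cdot\rangle$ has an unconstrained minimizer $w(b')$ within distance 1 of $w(b)$. Let $V(b')$ be its minimum. Then $\lambda_{\boldsymbol\alpha}=2V(b)$, and on $\mathcal B$,
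$$|\nabla V|=|w(b')|\le B+1,\qquad\|\nabla^2V\|_{\rm op}\le1/\kappa. \tag{7}$$

*Step 2: approximating the loss.* We construct a polynomial $Q$ of degree at most $k=\lceil C\log^2(1/\varepsilon)\rceil$ such that, for $U=\langle w,x\rangle$ with $|w|\le R$,
$$\|Q^{(i)}(U)-\varphi^{(i)}(U)\|_4\le\varepsilon\quad(i=0,1,2),\qquad\|Q^{(n)}(U)\|_4\le Ck^{2n+1/2}\quad(n\ge0). \tag{8}$$

Let $A=8LR\sqrt k$. The function $\varphi''(z)=1/(4\cosh^2(z/2))$ satisfies the hypothesis of (P2). Let $Q''$ be its approximation of degree at most $k-2$, and integrate twice with $Q(0)=\varphi(0)$ and $Q'(0)=0$. On $[-A,A]$, the three errors are at most $2A^3e^{-(k-2)/(2A)}\le\varepsilon/2$, and $|Q|\le2A$.

By (P3) and the sub-Gaussian assumption,
$$|Q^{(n)}(u)|\le2Ak^{2n}\max\{1,(2|u|/A)^k\},\qquad\big\|(2|U|/A)^k\big\|_4\le\big(4LR\sqrt k/A\big)^k=2^{-k}.$$
This proves the second part of (8). It also shows that the event $|U|>A$ contributes at most $CAk^42^{-k}\le\varepsilon/2$ to each error in the first part.

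*Step 3: a short iteration.* Define
$$\Gamma(w)=\mathbb E[Q'(\langle w,x\rangle)x],\qquad H(w)=\mathbb E[Q''(\langle w,x\rangle)xx^\top].$$
On the ball of radius $R$, (8) gives $|\Gamma-\nabla F|\le\varepsilon$ and $\|H-\nabla^2F\|_{\rm op}\le C\varepsilon$. In particular, $\|I-H\|_{\rm op}\le1-\kappa/2$ there. For an integer $s\ge1$, consider the update
$$W^+=W-\sum_{t=0}^{s-1}(I-H(W))^t\,\big(\Gamma(W)-b'\big). \tag{9}$$
Fix $b'\in\mathcal B$, start at $W=0$, and write $e=|W-w(b')|$.

For $s=1$, (9) is a perturbed gradient step, and $e^+\le(1-\kappa)e+\varepsilon$. For $s=s_*:=\lceil(2/\kappa)\log(1/\varepsilon)\rceil$, the sum of matrices in (9) is within $C\varepsilon$ of $\nabla^2F(W)^{-1}$. The update is then a perturbed Newton step, and $e^+\le C_1(e^2+\varepsilon)$ for a constant $C_1\ge1$.

We first take a constant number of gradient steps, enough to ensure $e\le1/(4C_1)$. We then take $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps. During these, $u=2C_1e$ satisfies $u^+\le\max\{u^2,4C_1^2\varepsilon\}$, so at the end $e\le C\varepsilon$. Throughout we have $e\le B+1$, which keeps all iterates in the ball of radius $R$.

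The total number of steps is $t_*\le C\log\log(1/\varepsilon)$. The final iterate is a polynomial map $W(b')$ whose definition does not involve the unknown $b$. Put
$$p(b')=\mathbb EQ(\langle W(b'),x\rangle)-\langle b',W(b')\rangle .$$
Each step multiplies the degree by at most $s_*k$. Therefore
$$\sup_{\mathcal B}|p-V|\le C\varepsilon,\qquad J:=\deg p\le2k(s_*k)^{t_*}. \tag{10}$$

*Step 4: coefficients of all orders.* We use the norms of Definition 3 at the true $b$, and set $\rho=rd^{1/4}$. For an iterate $W$, put $w=W(b)$ and $\nu=[W-w]_r$.

Expand $Q'$ and $Q''$ around $\langle w,x\rangle$, and apply (3) and (8) to each term. All the moments involved are at most $M_{4k}\le2L\sqrt k$. With $K=Ck^8$, and provided that $2Ks_*\nu\le1$, we obtain
$$[\Gamma(W)-\Gamma(w)]_r\le\sum_{n\ge1}(K\nu)^n\le2K\nu,\qquad[(H(W)-H(w))Z]_r\le2K\nu[Z]_r$$
for every polynomial map $Z$.

Regard $I-H(W)$ and $I-H(w)$ as operators on polynomial maps. The second has norm at most 1. For $t\le s_*$, their $t$-th powers thus differ in norm by at most $(1+2K\nu)^t-1\le4Ks_*\nu$, and both powers have norm at most 3. Subtracting from (9) its value at $b$ gives
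$$\nu^+\le\nu+4Ks_*^2\,\nu\,|\Gamma(w)-b|+3s_*(2K\nu+\rho)\le CKs_*^2(\nu+\rho).$$

Initially $\nu=0$, and $Ks_*^2$ is bounded by a power of $\log(1/\varepsilon)$. We can therefore choose
$$\Lambda=\exp\big(C(\log\log(1/\varepsilon))^2\big)$$
so that $J\le\Lambda$ and, with $\rho=1/\Lambda$, the condition $2Ks_*\nu\le1$ holds for every iterate. Expanding $Q$ in the same way, and using (4) and the last claim of Lemma 2, gives $[p]_r\le C$. Hence
$$|p_j|\le C\Lambda^jd^{j/4}\qquad(j\ge1). \tag{11}$$
Note that $\Lambda=O(\varepsilon^{-\delta})$ for every fixed $\delta>0$.

*Step 5: coefficients of orders one and two.* For these two orders we remove the factor $\Lambda^j$. Let $v$ be a unit vector and put $g(t)=p(b+tv)$ for $|t|\le\kappa/4$. By (10), $g$ is bounded by a constant, so (P3) gives $|g'''|\le CJ^6$.

By (7) and (10), the first and second central difference quotients of $g$ at 0 with step $\sqrt\varepsilon$ are bounded by a constant. Taylor's formula then gives
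$$|g'(0)|+|g''(0)|\le C+CJ^6\sqrt\varepsilon\le C.$$
Since $v$ is arbitrary, $|p_1|\le C$ and $|p_2|\le\sqrt d\,\|p_2\|_{\rm op}\le C\sqrt d$.

*Step 6: estimation.* We have $J\le\varepsilon^{-2}\le m$, so Lemma 1 applies. Set $\hat\lambda=2\hat p$. Its bias is at most $C\varepsilon$ by (10). Step 5 and (11) give
$$\operatorname{Var}\hat p\le\frac Cm+\frac{Cd}{m^2}+C\sum_{j\ge3}\Big(\frac{\Lambda^3\sqrt d}{m}\Big)^j\le C\varepsilon^2+C\Lambda^9\varepsilon^3\le C\varepsilon^2 .$$
This completes the proof. □

Isotropy can be arranged by whitening, with $L$ and $B$ measured in the new coordinates. The bound on the minimizer is automatic under label noise. If all labeling functions take values in $[\gamma,1-\gamma]$, the pooled risk is at least $\gamma\,\mathbb E|\langle w,x\rangle|\ge\gamma|w|/M_4^2$. Since the risk at 0 is $\log2$, we may take $B=M_4^2/\gamma$.

Some multi-source bounds contain $\sum_j\alpha_j\lambda_j$, where $\lambda_j$ is the ideal joint error of the pair $(S_j,T)$. Suppose that each pair satisfies the assumptions of Theorem 2 and that $m$ labels are available from each domain. We can then reuse the same target sample for all pairs. By convexity, the weighted average of the estimates obeys the same bound.

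When the logistic model is correct, the method also estimates the 0–1 error.

**Corollary 1** *Let μ be as in Theorem 2. Suppose that all domains share the labeling function $1/(1+e^{-\langle w^*,x\rangle})$, with $|w^*|\le B$. Then the ideal joint 0–1 error of linear classifiers can be estimated with expected error ε from $C(L,B,\varepsilon)\sqrt d$ labels.*

*Proof* The vector $w^*$ minimizes the logistic risk and defines a Bayes classifier. The quantity to estimate is thus $2\mathbb Eg(\langle w^*,x\rangle)$, where $g(u)=1/(1+e^{|u|})$ is Lipschitz. Run Step 3 above at a fixed, sufficiently small accuracy to obtain a polynomial map with $W(b)$ close to $w^*$. Approximate $g$ by a polynomial $q$ using (P1). Then $p=2\mathbb Eq(\langle W,x\rangle)$ has error at most $\varepsilon/2$ at $b$, and Step 4 of the proof of Theorem 1 applies to it. □

For bounded parameters, this extends the $\sqrt d$ classification result of Kong and Valiant (2018) from the standard Gaussian to every known isotropic sub-Gaussian marginal.

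## 5 Lower bounds

We now show that these dependences on $d$ and $m$ cannot be improved, and that linear-odd losses are the only ones for which $\sqrt d$ labels suffice at every accuracy. Parts (a) and (b) below use the standard mixture method (Ingster and Suslina 2003; Kong and Valiant 2018). Part (c) hides a direction by matching moments, an idea familiar from Diakonikolas et al. (2017).

**Theorem 3** *Let ℓ be admissible. Let all marginals be $\mathcal N(0,I_d)$ and all source labels be fair coins. Suppose that the estimator knows this and observes $m\ge1$ labeled target examples. The following statements hold in the worst case over $f_T$.*

*(a) There are $\varepsilon_0,c>0$, depending only on ℓ and $B$, such that estimating $\lambda_{\boldsymbol\alpha}$ with expected error $\varepsilon_0$ requires $m\ge\sqrt d$. Finding $\hat w$ with $|\hat w|\le B$ and expected joint error at most $\lambda_{\boldsymbol\alpha}+\varepsilon_0$ requires $m\ge cd$.*

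*(b) For the logistic loss, the expected error of every estimator is at least an absolute constant times $\min\{1,\sqrt d/m+1/\sqrt m\}$. This holds already among targets satisfying the assumptions of Theorem 2.*

*(c) If ℓ is not linear-odd, then for every $\delta\in(0,1)$ there is $\varepsilon>0$ such that, for all sufficiently large $d$, expected error ε requires $m>d^{1-\delta}$.*

*Proof* We use targets with $\mathbb E[y\mid x]=g(\langle v,x\rangle)$, where $|g|\le1$ and $|v|=1$. By Jensen's inequality, replacing $w$ by $\langle w,v\rangle v$ does not increase the joint error. With $Z\sim\mathcal N(0,1)$, the ideal joint error is therefore
$$\lambda(g)=\min_{|t|\le B}\big\{2\mathbb E\varphi(tZ)-\mathbb E[g(Z)\psi(tZ)]\big\}, \tag{12}$$
which depends on neither $v$ nor $d$. We have $\lambda(0)=2\varphi(0)$. For $g_0=\frac12\mathrm{sign}$, the objective in (12) has derivative $-a\mathbb E|Z|/2<0$ at $t=0$. Hence $\lambda(g_0)<\lambda(0)$, and any minimizer $t_0$ for $g_0$ is nonzero.

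Let $v$ be uniform on the sphere, and let $\mathbb P_g$ be the resulting law of the sample. For any $g$ and $g'$, Le Cam's two-point argument bounds the worst-case expected error from below by
$$\tfrac12|\lambda(g)-\lambda(g')|\,\big(1-\mathrm{TV}(\mathbb P_g,\mathbb P_{g'})\big). \tag{13}$$

We also need a bound on how well $v$ can be recovered. For a fixed unit vector $v'$, we have $\mathbb Ee^{s\langle v,v'\rangle}\le e^{s^2/(2d)}$. The joint law of $v$ and the sample has density at most $2^m$ with respect to the law with fair labels, under which they are independent. So if $v'$ is computed from the sample and independent randomness, with $|v'|\le1$, then $\Pr(|\langle v,v'\rangle|>t)\le2^{m+1}e^{-dt^2/2}$. Integrating this bound, truncated at 1, gives
$$\mathbb E|\langle v,v'\rangle|^k\le C_k(m/d)^{k/2}\qquad(k\ge1). \tag{14}$$

*(a)* Let $\varrho$ be the inner product of two independent uniform unit vectors. For $0\le\gamma\le1/2$,
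$$1+\chi^2(\mathbb P_{\gamma\,\mathrm{sign}},\mathbb P_0)=\mathbb E\Big(1+\frac{2\gamma^2}\pi\arcsin\varrho\Big)^m\le\mathbb E\cosh(m\gamma^2\varrho)\le e^{m^2\gamma^4/(2d)}. \tag{15}$$
The first inequality uses the symmetry of $\varrho$ and $\frac2\pi|\arcsin\varrho|\le|\varrho|$. If $m\gamma^2\le\sqrt d$, the total variation distance is thus at most $1/2$. Taking $\gamma=1/2$ in (13) proves the first claim.

Under $g_0$, the joint error of $\hat w$ is at least $\lambda(0)-|\langle\hat w,v\rangle|$. By (14), its expectation is at least $\lambda(0)-CB\sqrt{m/d}$. Since $\lambda(g_0)<\lambda(0)$, the second claim follows.

*(b)* For the logistic loss and $g=\gamma\,\mathrm{sign}$ with $0\le\gamma\le1/2$, the unconstrained minimizer $t_\gamma$ solves
$$\mathbb E[Z\tanh(tZ/2)]=\gamma\,\mathbb E|Z|/2 .$$
For $t\ge0$, the left side is increasing and at most $t/2$. At $t=1$ it equals $\frac12\mathbb E[1-\tanh^2(Z/2)]\ge3/8$. Hence $\gamma\mathbb E|Z|\le t_\gamma\le1$, so the assumptions of Theorem 2 hold. Moreover,
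$$\frac{\mathrm d}{\mathrm d\gamma}\lambda(\gamma\,\mathrm{sign})=-t_\gamma\,\mathbb E|Z|/2\le-\gamma/\pi .$$

Compare $\gamma=0$ with $\gamma^2=\min\{1/4,\sqrt d/m\}$. By (13) and (15), the error is at least a constant times $\min\{1,\sqrt d/m\}$.

Next compare $\gamma=1/2$ with $\gamma=1/2-1/(4\sqrt m)$. The two values of λ differ by at least $1/(16\pi\sqrt m)$. The Kullback–Leibler divergence between the two samples is at most $1/12$, even when $v$ is known. Pinsker's inequality and (13) give the term $1/\sqrt m$.

*(c)* Fix an integer $k\ge4/\delta$. The function $u\mapsto\psi(t_0u)$ is odd, Lipschitz and not linear, so it is not a polynomial. Apply the Hahn–Banach theorem in $L^1$ of the Gaussian measure. It yields a function θ with $|\theta|\le1/2$ such that
$$\mathbb E[\theta(Z)Z^j]=0\quad(0\le j<k),\qquad\Delta:=\mathbb E[\theta(Z)\psi(t_0Z)]>0 .$$
Put $g_s=g_0+s\theta$ for $s\in[0,1]$. Evaluating (12) at $t_0$ gives $\lambda(g_1)\le\lambda(g_0)-\Delta$, and Δ does not depend on $d$.

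The density of $\mathbb P_{g_s}$ with respect to $\mathbb P_0$ is $\mathcal L_s=\mathbb E_v\prod_i(1+y_ig_s(\langle v,x_i\rangle))$. Let $X$ be a sample of size $m-1$ generated from $v$ and $g_s$. Let $x$ be a fresh Gaussian point, and let $v'$ be a conditionally independent draw from the posterior of $v$ given $X$. Then
$$\begin{aligned}\mathbb E_{\mathbb P_0}|\partial_s\mathcal L_s|&\le m\,\mathbb E\big|\mathbb E[\theta(\langle v,x\rangle)\mid X,x]\big| &&\quad(16)\\&\le m\,\big(\mathbb E[\theta(\langle v,x\rangle)\,\theta(\langle v',x\rangle)]\big)^{1/2}&&\quad(17)\\&\le m\,\big(\mathbb E|\langle v,v'\rangle|^k\big)^{1/2}&&\quad(18)\\&\le C_k\,m\,(m/d)^{k/4}.&&\quad(19)\end{aligned}$$
To obtain (16), differentiate one factor of the product and apply Bayes' formula to the other $m-1$ factors. Inequality (17) is Cauchy–Schwarz. For (18), let $\theta_j$ be the coefficients of θ in the orthonormal Hermite basis. They vanish for $j<k$, so the expectation over $x$ is $\sum_{j\ge k}\theta_j^2\langle v,v'\rangle^j$, and $\sum_j\theta_j^2\le1$. Finally, (19) follows from (14).

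If $m\le d^{1-\delta}$, integrating over $s$ gives $\mathrm{TV}(\mathbb P_{g_0},\mathbb P_{g_1})\le C_kd^{-\delta}$. By (13), the claim holds with $\varepsilon=\Delta/4$. □

Theorems 1 and 3 together give the dichotomy. Fix an admissible loss and the parameters $L,B$, and allow $O(d)$ unlabeled points. Let $\beta(\varepsilon)$ be the infimum of the exponents β for which $O(d^\beta)$ labels give expected error ε over all problems of Theorem 1. If the loss is linear-odd, then $\beta(\varepsilon)=1/2$ for all small ε. Otherwise $\beta(\varepsilon)<1$ for every ε, and $\beta(\varepsilon)\to1$ as $\varepsilon\to0$.

## 6 Conclusions and future perspectives

For linear hypotheses of bounded norm and subexponential marginals, every admissible loss allows the ideal joint error to be estimated to a fixed accuracy with polynomially fewer labels than learning requires in the worst case. The odd part of the loss determines the size of this saving. The logistic loss gives a quadratic saving and, under the assumptions of Theorem 2, the same rate as least squares. For the hinge loss, the saving in the exponent vanishes as the accuracy increases.

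Several questions remain open. For losses that are not linear-odd, our bounds do not determine how fast $\beta(\varepsilon)$ approaches one. We do not know the best exponents when the marginals have only finitely many bounded moments. Our estimators use polynomials of high degree, and the use of unlabeled data in Theorem 1(a) involves a search over a very large net, so efficient versions would be valuable. Finally, the multiclass cross-entropy also depends on the labels only through a mean, which makes it a natural next case for the method of Sect. 3.
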